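\documentclass{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On the size of monotone gadgets reducing switching-control games
to stochastic mean-payoff games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\maketitle
\begin{abstract}
Gurvich and Miltersen reduced stochastic mean-payoff games to simple
stochastic games using small gadgets, and asked whether Filar's
switching-control games also reduce to simple stochastic games. We show
that monotone gadgets for this task must be exponentially large. Such a
gadget is a turn-based stochastic game that reproduces the value of a
position, and each of its rewards is a nondecreasing affine function of
one continuation value. Cycles and arbitrary real probabilities are
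allowed. In the worst case, the smallest gadget has size
\begin{itemize}
\item $2^{\Theta(n)}$ for exact simulation of one $n\times n$ position,
\item $\binom{N+d}{d}^{\Theta(1)}$ for exact simulation of one
$N\times d$ position, where $d$ is large and the controlling player has
$N\ge d$ actions, and
\item $2^{\Theta(d)}$ for simulation with error $\sqrt{(\ln d)/d}$ of one
$d^C\times d$ position with payoffs in $[-1,1]$, where $C$ is a large
absolute constant.
\end{itemize}
The bounds are unconditional. They do not apply to unrestricted
polynomial time reductions.
\end{abstract}

\section{Introduction}
This paper compares the expressive power of three families of two-player
zero-sum stochastic games \cite{Shapley}. We use the names given to them
by Gurvich and Miltersen \cite{GM}. Player 1 is always the maximizer.
\begin{itemize}
\item {\bf Condon games} \cite{Condon} (simple stochastic games). A token
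moves through a finite directed graph. Each vertex is owned by Player 1,
by Player 2 or by chance, and its owner selects the next arc. The payoff
is the probability of reaching a target vertex.
\item {\bf Gillette games} \cite{Gil} (stochastic mean-payoff games).
Each of finitely many states is owned by a player, who selects one of
finitely many actions there. An action carries a reward and a distribution
on the next state. The payoff is the expected lower limit of the average
reward. In the {\em discounted} variant it is the expectation of
$(1-\beta)\sum_{t\ge0}\beta^tr_t$, where $r_t$ is the reward at time $t$.
\item {\bf Filar games} \cite{Filar} (switching-control games). In each
state the players act simultaneously, and the reward depends on both
actions. The distribution of the next state depends only on the action of
one player, the {\em controller} of the state.
\end{itemize}
In a Gillette game both players have optimal strategies that are pure and
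positional, and the discounted values converge to the undiscounted ones
as $\beta\to1$ \cite{Gil,LL}.

Gurvich and Miltersen proved that the first two families are polynomial
time equivalent, and asked whether the third is equivalent to them. For
unrestricted reductions the question has since lost much of its force.
An algorithm of OpenAI solves Condon and Gillette games in polynomial time
(see \cite{Fearnley}), and the values of all finite zero-sum stochastic
games can be approximated in polynomial time \cite{ACIT}. But the
reductions of \cite{GM}, like those of Zwick and Paterson \cite{ZP}, say
something that an algorithm does not: one kind of game can be {\em played
inside} another. Each move is replaced by a small piece of game, rewards
enter monotonically, and the value is preserved up to a change of scale,
exactly or with an arbitrarily small error. We ask whether a simultaneous
move of Filar's kind can be replaced in this way.

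A {\em position} is an $N\times d$ matrix $A$ with entries in $[-1,1]$.
Player 1, the controller, picks a row $i$ while Player 2 picks a column
$j$. The reward is $A_{ij}$, and play leaves through exit $i$, which has
continuation value $z_i$. Writing $\Delta_N$ for the set of distributions
on $[N]=\{1,\dots,N\}$, the value of the position is
\[
F_A(z)=\max_{p\in\Delta_N}\ \min_{j}\ \sum_i p_i\,(A_{ij}+z_i).
\]
If exit $i$ pays $z_i$ and returns to the position, we get an undiscounted
Filar game with $N+1$ states and value $F_A(z)/2$.

A {\em (monotone) gadget} is a Gillette game with a start state, in which
each reward has the form $c+c'z_i$ with $c\in\R$, $c'\ge0$ and $i\in[N]$.
Its transition probabilities are arbitrary reals that do not depend on $z$.
The whole gadget may depend on $A$ in any way. Its {\em size} is its total
number of actions, and $G(z)$ denotes its undiscounted value at the start
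state. It {\em simulates $A$ with error $\epsilon$} if
$|G(z)-F_A(z)|\le\epsilon$ for all $z\in[-1,1]^N$, and it is {\em exact}
if $\epsilon=0$. Condon games and discounted games are special
cases.\footnote{A vertex of a Condon game from which Player 1 wins with
probability $(1+z_i)/2$ becomes an absorbing state with that reward. In a
discounted game, let each action lead with probability $1-\beta$ to an
absorbing state that repeats its reward. An increasing affine change of
scale can be absorbed into the rewards.}

There is an obvious exact gadget, in which Player 1 announces one of the
basic solutions of the linear program defining $F_A$. Our main theorem
says that in the worst case this is optimal up to a polynomial.

\begin{theorem}\label{exact}
There is a constant $c>0$ such that for all $N\ge d\ge1/c$:
\begin{enumerate}
\item Every $N\times d$ position has an exact gadget of size at most
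$3\binom{N+d}{d}$.
\item There is an explicit $N\times d$ position all of whose exact gadgets
have size at least $\binom{N+d}{d}^{c}$.
\end{enumerate}
For $N=d$ the lower bound is $2^{\Omega(N)}$, and the position has entries
in $\{-1,0,1\}$.
\end{theorem}

A reduction need not be exact; in \cite{GM}, the passage from undiscounted
to discounted games is not. Our second theorem shows that even a fairly
large error leaves the cost exponential in $d$, provided that the
controller has polynomially more actions.

\begin{theorem}\label{approx}
There is an integer $C$ such that for all sufficiently large $d$, with
$N=d^C$ and $\epsilon=\sqrt{(\ln d)/d}$:
\begin{enumerate}
\item Every $N\times d$ position is simulated with error $\epsilon$ by a
gadget of size $2^{O(d)}$.
\item There is an $N\times d$ position with entries $\pm1$ such that every
gadget simulating it with error $\epsilon$ has size $2^{\Omega(d)}$.
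\end{enumerate}
\end{theorem}

The proofs give somewhat more. The lower bound of Theorem \ref{exact} also
holds for a state in which Player 1 picks the exit distribution from a
polytope given by linear constraints, and it holds for circuits with
$\max$, $\min$, $+$, real constants and multiplication by positive
constants. The lower bound of Theorem \ref{approx} holds for cyclic
networks of arbitrary monotone gates with two arguments. It shows that
linear programming in dimension $d$, with polynomially many constraints,
needs monotone circuits of size $2^{\Omega(d)}$.

The closest earlier results concern circuits. Exponential lower bounds for
$(\max,+)$ circuits go back to Jerrum and Snir \cite{JS}. Korhonen
\cite{Kor} derived such bounds from the treewidth of a graph, and Hertrich
and Stargalla \cite{HS} allowed multiplication by positive constants.
These models have neither a second player nor cycles. Monotone real
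circuits \cite{Pud,HC} do allow minimum gates, and Oliveira and Pudl\'ak
\cite{OP} showed that linear programming gates are superpolynomially
stronger than monotone Boolean circuits. However, the explicit lower bounds
of this second kind that we know have exponent at most about $\sqrt N$ for
$N$ inputs \cite{CKR,She}. Moreover, a game may last exponentially long,
so unrolling it into a circuit can destroy the bound.

Theorem \ref{exact} follows from Lemmas \ref{upper}--\ref{count}. The
position is a local consistency relaxation on an expander, and the final
counting across a balanced cut is in the tradition of \cite{Urq,Kor}. The
new steps remove the second player, by working in a subspace on which
$F_A$ is linear, and find the cut in a cyclic game, by taking majorities
in the equations of a Markov chain.

Theorem \ref{approx} follows from Lemmas \ref{upper}, \ref{cyclic} and
\ref{half}. Lemma \ref{cyclic} is Razborov's approximation method
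\cite{Raz}, in its form with spread families \cite{ALWZ,CKR}, adapted to
real values and cycles by means of Tarski's theorem. For Boolean circuits,
a connection between that method and cycles appears in \cite{NM}.
Lemma \ref{half} is a spread lemma for random halfspaces. It uses the
minimal fragments of Park and Pham \cite{PP} and dual certificates from
compressed sensing \cite{CT}. Spread lemmas for other distributions of low
entropy are proved in \cite{CFMSY,She}.

\section{Proofs}

\begin{lemma}\label{upper}
Every $N\times d$ position has an exact gadget of size at most
$3\binom{N+d}{d}$. For $\epsilon>0$ it is simulated with error $\epsilon$
by a gadget of size $O(N2^{d+m})$, where
$m=\lceil2\epsilon^{-2}\ln(2N)\rceil$.
\end{lemma}
\begin{proof}
The polyhedron of pairs $(p,t)$ with $p\in\Delta_N$ and
$t\le\sum_ip_iA_{ij}$ for all $j$ has dimension $N$ and is given by $N+d$
inequalities. So it has at most $\binom{N+d}{d}$ vertices, and $F_A(z)$ is
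the maximum of $t+\ip pz$ over them. Let Player 1 pick a vertex. Play is
then absorbed with reward $2t$ with probability $1/2$, and with reward
$2z_i$ with probability $p_i/2$.

The second gadget is the sampling argument of Alth\"ofer \cite{Alt} and
of Lipton and Young \cite{LY}. Player 2 picks one of the at most $2^{d+m}$
multisets $J$ of $m$ columns. Player 1 then picks a row $i$, and play is
absorbed with reward $z_i+\frac1m\sum_{j\in J}A_{ij}$. The value is at
least $F_A(z)$ by the minimax theorem. If $J$ is sampled from an optimal
mixed strategy, Hoeffding's inequality shows that each row earns more than
$F_A(z)+\epsilon$ with probability at most $1/(2N)$. So the value is at
most $F_A(z)+\epsilon$.
\end{proof}

This proves the first part of both theorems. We now construct the position
for Theorem \ref{exact}. There is a constant $c_0>0$ such that for every
large even $n$ there is an explicit $3$-regular graph $(V,E)$ on $n$
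vertices in which at least $c_0|B|$ edges leave every set $B$ of at most
$n/2$ vertices \cite{Alon}. Orient its edges arbitrarily. For an integer
$q\ge2$ let $\Lambda=\{0,\frac1{q-1},\dots,1\}$ be a set of $q$
{\em labels}.

The rows are the $nq^3$ pairs $(v,\xi)$, where $v\in V$ and $\xi$ assigns
labels to the three edges at $v$. Define a matrix $U$ by letting, for each
edge $e=(v,w)$,
\[
(Up)_{e,0}=\sum_\xi p_{v,\xi}-\sum_\xi p_{w,\xi},\qquad
(Up)_{e,1}=\sum_\xi \xi_e\,p_{v,\xi}-\sum_\xi \xi_e\,p_{w,\xi}.
\]
The position is $A=[\,U^T,\,-U^T\,]$. It has $6n$ columns, and
$F_A(z)=\max_p\,(\ip pz-\|Up\|_\infty)$.

A labeling $x\in\Lambda^E$ selects one row $(v,x|_v)$ at each vertex $v$.
Let $X(x)$ be the set of these $n$ rows. For $\omega=(y,t)$ in the open
convex set $\Omega=\{(y,t)\in\R^{3n}\times\R:\|y\|_1+|t|<1/2\}$ put
\[
z(\omega)=U^Ty+t\one .
\]
Let $z^x(\omega)$ be obtained from $z(\omega)$ by subtracting $1/2$ from
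every coordinate outside $X(x)$. Both vectors have entries in $[-1,1]$.

\begin{lemma}\label{test}
For all $\omega=(y,t)\in\Omega$ and $x\in\Lambda^E$ we have
$F_A(z(\omega))=F_A(z^x(\omega))=t$.
\end{lemma}
\begin{proof}
Every distribution $p$ satisfies
$\ip p{z^x(\omega)}\le\ip p{z(\omega)}=\ip{Up}y+t\le\|Up\|_\infty+t$.
The uniform distribution on $X(x)$ has $Up=0$ and gives equality
throughout.
\end{proof}

For $a\in\R^V$, let $J_xa$ be the gradient of the linear function
$\omega\mapsto\sum_va(v)\,z_{(v,x|_v)}(\omega)$. Its two coordinates at an
edge $e=(v,w)$ are
\begin{equation}\label{syn}
a(v)-a(w)\quad\text{and}\quad(a(v)-a(w))\,x_e,
\end{equation}
and its last coordinate is $\sum_va(v)$. The linear map $J_x$ is injective
because the graph is connected.

Call $a$ {\em flat} if more than $4n/5$ of its coordinates have a common
value, and denote this value by $\bar a$. Any five flat vectors have a
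coordinate at which all of them take their common values. Hence a linear
relation among at most five flat vectors also holds among their common
values.

\begin{lemma}\label{main}
Let $G$ be a gadget of size $s$ with $G(z(\omega))=G(z^x(\omega))=t$ for
all $\omega=(y,t)\in\Omega$ and all $x\in\Lambda^E$. Then there is a set
$\mathcal L$ of at most $18s^4$ vectors such that for every $x$ there is
a vector $a$ that is not flat and has $J_xa\in\mathcal L$.
\end{lemma}
\begin{proof}
First we arrange that every action has at most two successors. Let each
action lead to its own complete binary tree of depth
$D=\lceil\log_2s\rceil$, whose states have one action each, of reward $0$,
and sample the original successor. Multiply the original rewards by $D+1$.
The value is unchanged and there are at most $3s^2$ states. Let $o$ be the
start state.

{\em Fixing Player 2.} For each $\omega\in\Omega$, Player 2 has a pure
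positional strategy that is optimal at $z(\omega)$. There are finitely many
such strategies, and finitely many hyperplanes do not cover $\Omega$. So
one strategy $\tau$ is optimal at all vertices of some full-dimensional
simplex $\Sigma\subset\Omega$. Fixing $\tau$ leaves a Markov decision
process. For any finite such process, with optimal mean-payoff vector $g$,
there is a vector $h$ such that
\begin{equation}\label{lp}
g_u\ge\sum_{u'}P_{u'}\,g_{u'},\qquad
g_u+h_u\ge r+\sum_{u'}P_{u'}\,h_{u'}
\end{equation}
for every state $u$ and every action at $u$, where $r$ is the reward of
the action and $(P_{u'})$ its distribution \cite[Chapter 9]{Put}. Choose
such $g,h$ at each vertex of $\Sigma$ and interpolate affinely. The rewards
are affine in $\omega$. We therefore obtain affine functions $g_u(\omega)$
and $h_u(\omega)$ that satisfy (\ref{lp}) on all of $\Sigma$, with
$g_o(\omega)=t$. Let $\mathcal L$ consist of the gradients $\nabla g_u$
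and $\nabla(h_u-h_{u'})$ for all states $u,u'$. Then
$|\mathcal L|\le18s^4$.

{\em The Markov chain of a labeling.} Fix $x$ and an interior point
$\omega^0=(y^0,t^0)$ of $\Sigma$. Let $\sigma$ be a pure positional
strategy of Player 1 that is optimal at $z^x(\omega^0)$. Let $P$ be the
transition matrix of $(\sigma,\tau)$, let $r(z)$ be its reward vector, and
let $P^*$ be the Ces\`aro limit of the powers of $P$. Let $Q$ be the set of
states reachable from $o$, and $Q'$ the set of recurrent states in $Q$.
Row $o$ of $P^*$ is positive exactly on $Q'$. We have
\[
t^0\le\bigl(P^*r(z^x(\omega^0))\bigr)_o
\le\bigl(P^*r(z(\omega^0))\bigr)_o
\le\bigl(P^*g(\omega^0)\bigr)_o\le g_o(\omega^0)=t^0.
\]
The first inequality is the optimality of $\sigma$, and the second is the
monotonicity of the rewards. The last two follow from (\ref{lp}) and
$P^*P=P^*$. So all four are equalities.

Equality in the second shows that the rewards on $Q'$ depend only on
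parameters $z_i$ with $i\in X(x)$. Equality in the fourth shows that the
nonincreasing sequence $(P^jg(\omega^0))_o$ is constant. Together with
equality in the third, this gives
\begin{equation}\label{tight}
g=Pg\ \text{ on }Q,\qquad g+h=r+Ph\ \text{ on }Q'
\end{equation}
at $\omega^0$. An affine function that is nonnegative on $\Sigma$ and
vanishes at an interior point is zero. So (\ref{tight}) holds identically
in $\omega$, where $r$ stands for $r(z(\omega))$.

{\em Pulling back the gradients.} For $u\in Q'$ we have
$\nabla r_u=J_x\rho_u$, where $\rho_u$ has at most one nonzero coordinate.
By (\ref{tight}), $g=P^*g=P^*r$ on $Q$. Hence for $u\in Q$ we have
$\nabla g_u=J_xa_u$ for some $a_u\in\R^V$. Choose a base state in each
recurrent class in $Q'$, and let $u^*$ be the base state of the class of
$u$. By (\ref{tight}), $h_u-h_{u^*}$ is the expected total of $r-g$ along
the chain from $u$ until it first reaches $u^*$. This is a linear
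combination of the functions $r_{u'}-g_{u'}$ with $u'\in Q'$. Hence
$\nabla(h_u-h_{u^*})=J_xb_u$ for some $b_u\in\R^V$. Since $J_x$ is
injective,
\[
a_u=\sum_{u'}P_{uu'}a_{u'}\quad(u\in Q),\qquad
a_u+b_u=\rho_u+\sum_{u'}P_{uu'}b_{u'}\quad(u\in Q').
\]

Suppose that all the $a_u$ and $b_u$ are flat. Each $\rho_u$ is flat with
common value $0$, and each relation above involves at most five vectors.
So the common values satisfy $\bar a=P\bar a$ on $Q$ and
$\bar a=(P-I)\bar b$ on $Q'$. It follows that
\[
\bar a_o=(P^*\bar a)_o=(P^*(P-I)\bar b)_o=0.
\]
But $g_o=t$ has gradient $J_x(\one/n)$, so $\bar a_o=1/n$. Thus some $a_u$
or $b_u$ is not flat, and its image under $J_x$ lies in $\mathcal L$.
\end{proof}

\begin{lemma}\label{count}
A set $\mathcal L$ as in Lemma \ref{main} has at least $q^{c_0n/5}$
elements.
\end{lemma}
\begin{proof}
If $a$ is not flat, some union of its level sets has between $n/5$ and
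$4n/5$ vertices. So at least $c_0n/5$ edges $(v,w)$ have $a(v)\ne a(w)$.
By (\ref{syn}), the vector $J_xa$ alone determines these edges and the
label $x_e$ of each of them. Hence each element of $\mathcal L$ serves at
most a fraction $q^{-c_0n/5}$ of the labelings.
\end{proof}

\begin{proof}[Proof of Theorem \ref{exact}]
Let $n$ be the largest even number not exceeding $d/8$, and let
$q=\lfloor(N/n)^{1/3}\rfloor$. Then $q\ge2$ and $q^3\ge N/d$, and $q=2$ if
$N=d$. Enlarge the position above to $N\times d$ by repeating rows and
columns. An exact gadget for the enlarged position gives one for the
original, by identifying the parameters of equal rows. By Lemmas
\ref{test}--\ref{count} its size $s$ satisfies $18s^4\ge q^{c_0n/5}$.
Since $\binom{N+d}{d}\le(2eN/d)^d\le q^{6d}$, the lower bound follows.
\end{proof}

Only the values in Lemma \ref{test} were used. They are also the values of
$\max\{\ip pz:p\in\Delta_{nq^3},\,Up=0\}$, so the same bound holds for
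choosing the exit distribution from this polytope. The bound also holds
for the circuits mentioned in the introduction. Number the gates in
topological order and scale gate $j$ by $M^{-j}$, for a large $M$. Every
gate then becomes a maximum or minimum of at most two nonnegative
combinations of earlier gates, each of total weight at most $1$. These are
actions of a game in which the remaining probability goes to an absorbing
state of reward $0$. Inputs and constants become absorbing states.

We turn to Theorem \ref{approx}. A {\em monotone system} of size $s$ has
variables $v_1,\dots,v_s\in[0,1]$ and one equation
$v_u=\phi_u(\cdot,\cdot)$ for each $u$. Here $\phi_u:[0,1]^2\to[0,1]$ is
any nondecreasing function. Each argument is a variable or one bit of the
indicator vector of an input set $Z\subseteq[N]$. The system {\em accepts}
$Z$ if all its solutions have $v_1=1$, and {\em rejects} $Z$ if all have
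$v_1=0$. We use Tarski's theorem \cite{Tar}: an order-preserving map $\Phi$
of a complete lattice has a fixed point below every $v$ with
$\Phi(v)\le v$, and one above every $v$ with $\Phi(v)\ge v$.

A random set $S$ is {\em $\kappa$-spread} if
$\Pr[T\subseteq S]\le\kappa^{-|T|}$ for every set $T$. Its {\em outcomes}
are the sets it equals with positive probability.

\begin{lemma}\label{cyclic}
Let $X$ and $H$ be random subsets of $[N]$, where $X$ is
$(\kappa/\delta)$-spread and $0<\delta\le1/2$. Suppose that for every
$\kappa$-spread random set $S$ of size at most $2k$, the set $H$ contains
some outcome of $S$ with probability at least $1-\eta$. If a monotone
system of size $s$ accepts $X$ and rejects $H$, each with probability at
least $3/4$, then
\[
s\ge\tfrac14\min\{\delta^{-k},\ \eta^{-1}(N+1)^{-k}\}.
\]
\end{lemma}
\begin{proof}
Say that $f:2^{[N]}\to[0,1]$ has {\em width} $k$ if it is monotone and
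every $Z$ has a subset $S$ with $|S|\le k$ and $f(S)=f(Z)$. For any
$f:2^{[N]}\to[0,1]$ define
\[
f^*(T)=\max\{c\in[0,1]:\Pr[T\subseteq H\text{ and }f(H)<c]\le\eta\},
\qquad
\tilde f(Z)=\max_{T\subseteq Z,\ |T|\le k}f^*(T).
\]
The map $f\mapsto\tilde f$ preserves order, and $\tilde f$ has width $k$.
A union bound over $T$ gives
\begin{equation}\label{neg}
\Pr[\tilde f(H)>f(H)]\le\eta(N+1)^k.
\end{equation}
We claim that if $f$ has width $2k$, then also
\begin{equation}\label{pos}
\Pr[\tilde f(X)<f(X)]\le\delta^k.
\end{equation}
Suppose not. Condition on this event and choose $S\subseteq X$ with
$|S|\le2k$ and $f(S)=f(X)$. Let $T$ be a maximal set with
$\Pr[T\subseteq S]\ge\kappa^{-|T|}$. This probability is less than
$\delta^{-k}(\delta/\kappa)^{|T|}$, so $|T|<k$. Condition further on
$T\subseteq S$. By maximality, $S\setminus T$ is now $\kappa$-spread. Let
$X_0$ minimize $f$ among the remaining outcomes of $X$. If $H$ contains
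both $T$ and an outcome of $S\setminus T$, then $f(H)\ge f(X_0)$. Hence
$\tilde f(X_0)\ge f^*(T)\ge f(X_0)$, contrary to the conditioning. This
proves (\ref{pos}).

Given functions $g_1,\dots,g_s:2^{[N]}\to[0,1]$, let $f_u$ be the function
obtained by substituting them for the variables in the right-hand side of
equation $u$. The map $(g_u)_u\mapsto(\tilde f_u)_u$ preserves order, so it
has a fixed point, which we fix. Every $g_u=\tilde f_u$ has width $k$, and
therefore every $f_u$ has width $2k$.

Suppose that $s$ is smaller than claimed. By (\ref{pos}), with probability
greater than $1/2$ the set $X$ is accepted and $g_u(X)\ge f_u(X)$ for all
$u$. The system then has a solution below $(g_u(X))_u$, so $g_1(X)=1$. In
the same way, (\ref{neg}) shows that $g_1(H)=0$ with probability greater
than $1/2$. Now condition on $g_1(X)=1$ and choose $S\subseteq X$ with
$|S|\le k$ and $g_1(S)=1$. For nonempty $T$ we have
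$\Pr[T\subseteq S]\le2(\delta/\kappa)^{|T|}\le\kappa^{-|T|}$. So $S$ is
$\kappa$-spread, and $g_1(H)=1$ with probability at least $1-\eta>3/4$.
This is a contradiction.
\end{proof}

From now on let $C=2^{18}$ (we have not tried to optimize it), $N=d^C$ and
$n=\lfloor d/2\rfloor$, with $d$ large. Let $R$ be an $N\times n$ matrix of
independent random signs, and let $u_i=R_i/\sqrt n$ be its normalized rows.
By the restricted isometry property of such matrices
\cite[Theorem 5.2]{BDDW}, there is a constant $c_1\in(0,1]$ such that, for
$r=\lfloor c_1n/\ln N\rfloor$, with probability $1-o(1)$
\begin{equation}\label{rip}
\tfrac12\|\alpha\|_2\le\Bigl\|\sum_i\alpha_iu_i\Bigr\|_2\le2\|\alpha\|_2
\quad\text{for all $\alpha\in\R^N$ with at most $r$ nonzero entries.}
\end{equation}
Put $k=\lfloor r/10^5\rfloor$, $\kappa=\sqrt N$ and
$\theta=\sqrt{\ln N}/32$. For $y\in\R^n$ write
$H(y,t)=\{i:\ip{u_i}y\ge t\}$.

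\begin{lemma}\label{half}
Assume (\ref{rip}). Let $S$ be a $\kappa$-spread random subset of $[N]$ of
size at most $2k$, and let $y$ be a standard Gaussian vector in $\R^n$.
Then $H(y,\theta)$ contains some outcome of $S$ with probability at least
$1-N^{-12k}$.
\end{lemma}
\begin{proof}
{\em Raising a set of rows.} Split any $\alpha\in\R^N$ into blocks
$\alpha^0,\alpha^1,\dots$ of $r$ coordinates, in order of decreasing
absolute value. Then $\sum_{b\ge1}\|\alpha^b\|_2\le\|\alpha\|_1/\sqrt r$.
Applying (\ref{rip}) to each block gives
\[
\|\alpha\|_2\le2\Bigl\|\sum_i\alpha_iu_i\Bigr\|_2+5\|\alpha\|_1/\sqrt r.
\]
The right-hand side is the support function of the compact convex set of
vectors $(\ip{u_i}v)_i+w$ with $\|v\|_2\le2$ and
$\|w\|_\infty\le5/\sqrt r$. So this set contains the Euclidean unit ball.
By scaling, for every $T\subseteq[N]$ of size $j$ we can fix $v_T\in\R^n$
with
\[
\|v_T\|_2^2\le64\theta^2j,\qquad
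|\ip{u_i}{v_T}-4\theta\,\one_T(i)|\le e_j:=20\theta\sqrt{j/r}
\quad\text{for all }i.
\]

{\em Failure probability $o(1)$.} Let $W$ contain each element of $[N]$
independently with probability $1/(2r)$, with $S,y,W$ independent. For
$0\le j\le2k$ put $t_j=2\theta+\theta\sqrt{j/(2k)}$. Since $r\ge12800k$,
\begin{equation}\label{grade}
t_{j'}\le t_j-2e_j\quad\text{whenever }j'\le j/4.
\end{equation}
Call a set $T$ of size at most $2k$ a {\em patch} if some outcome $S'$ of
$S$ satisfies $S'\setminus T\subseteq W\cap H(y,t_{|T|})$. Every outcome
is a patch. We show that the empty set is a patch with probability
$1-o(1)$. Order the outcomes, and let $\chi_j(y,W)$ be the first one
contained in $W\cap H(y,t_j-e_j)$, or the empty set if there is none.

Except with probability $2ke^{-\theta^2/2}=2kN^{-1/2048}=o(1)$, all
$i\in S$ have $\ip{u_i}y\ge-\theta$. Suppose that this holds and that the
empty set is not a patch. Let $T$ be a smallest patch contained in $S$,
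let $j=|T|\ge1$, and let $S'$ be its witness. Since $t_j\le3\theta$, we
have $S'\subseteq(W\cup T)\cap H(y+v_T,t_j-e_j)$. So
$S''=\chi_j(y+v_T,W\cup T)$ is an outcome, and
$S''\setminus T\subseteq W\cap H(y,t_j-2e_j)$. If $|S''\cap T|\le j/4$,
then $S''\cap T$ is a smaller patch by (\ref{grade}). Therefore
\begin{equation}\label{overlap}
|\chi_j(y+v_T,W\cup T)\cap S|>j/4.
\end{equation}

Let $\pi_j(S)=\Pr_{y,W}[\,|\chi_j(y,W)\cap S|>j/4\,]$. Since $S$ is spread
and $|\chi_j|\le2k$, we have $\mathbb E\,\pi_j(S)\le(2k/\kappa)^{j/4}$. For
fixed $T$ of size $j$, the density of $(y+v_T,W\cup T)$ with respect to
$(y,W)$ has second moment
$e^{\|v_T\|_2^2}(2r)^j\le(2rN^{1/16})^j$. By Cauchy--Schwarz, for fixed $S$
and $T$ the probability of (\ref{overlap}) is at most
$(2rN^{1/16})^{j/2}\pi_j(S)^{1/2}$. We sum over the nonempty
$T\subseteq S$ and average over $S$. As $2k\le d$ and $2r\le d$, the
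result is at most
\[
\sum_{j\ge1}(2k)^j(2rN^{1/16})^{j/2}(2k/\kappa)^{j/8}
\le\sum_{j\ge1}\bigl(d^2N^{-1/32}\bigr)^j=o(1).
\]

{\em Exponentially small failure probability.} Let $Y$ be the set of $y_0$
such that $W\cap H(y_0,2\theta)$ contains an outcome with probability
greater than $1/2$ over $W$. By the previous step, $Y$ has Gaussian measure
at least $1/2$. A set $B$ of at most $r$ rows meets $W$ with probability at
most $1/2$. So for every $y_0\in Y$ and every such $B$, the set
$H(y_0,2\theta)\setminus B$ contains an outcome.

By Gaussian concentration, $y$ is at distance at least $\lambda$ from a set
of measure at least $1/2$ with probability at most $e^{-\lambda^2/2}$.
Hence, except with probability
$e^{-\theta^2r/8}=N^{-r/8192}\le N^{-12k}$, there is $y_0\in Y$ with
$\|y-y_0\|_2\le\theta\sqrt r/2$. Let $B=\{i:\ip{u_i}{y_0-y}>\theta\}$. If
$B$ had $r$ elements, then summing over them and using (\ref{rip}) would
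give $r\theta<2\sqrt r\,\|y-y_0\|_2\le r\theta$. So $|B|<r$, and
$H(y,\theta)\supseteq H(y_0,2\theta)\setminus B$ contains an outcome.
\end{proof}

\begin{proof}[Proof of Theorem \ref{approx}]
Let $X$ be a uniformly random set of $d^4$ rows. It is $N^{3/4}$-spread.
Over the choice of both $R$ and $X$, the average of the rows $R_i$ with
$i\in X$ has expected squared norm $n/d^4$. By Markov's inequality, we can
fix $R$ satisfying (\ref{rip}) such that this average has norm at most
$1/d$ with probability at least $3/4$ over $X$. Let $A=[\,R,\,-R\,]$, with
one column repeated if $d$ is odd. For $Z\subseteq[N]$, let $z^Z$ be $1$ on
$Z$ and $-1$ elsewhere.

Player 1 can play uniformly on $X$, so $F_A(z^X)\ge1-1/d\ge1-\epsilon$
with probability at least $3/4$. Let $H=H(y,\theta)$ for a standard
Gaussian $y$. With probability at least $3/4$ we have $\|y\|_1\le4n$.
Player 2 has a mixed strategy under which the expected reward of row $i$
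is $-\ip{R_i}y/\|y\|_1$. For $i\in H$ this is then at most
$-\theta/(4\sqrt n)\le-4\epsilon$. Rows outside $H$ have
$A_{ij}+z^H_i\le0$. So $F_A(z^H)\le1-4\epsilon$ with probability at least
$3/4$.

Let a gadget $G$ of size $s$ simulate $A$ with error $\epsilon$. In the two
events above we have $G(z^X)\ge1-2\epsilon$ and $G(z^H)\le1-3\epsilon$.
Choose $\beta<1$ such that the discounted value is within $\epsilon/3$ of
$G(z^Z)$ for all $2^N$ sets $Z$. The discounted values are the unique
solution of Shapley's equations \cite{Shapley}. These equate the value of
each state with a maximum or minimum, over its actions, of a convex
combination of the reward and the values of the successors. Rescale the
rewards into $[0,1]$, split the equations into operations with two
arguments, and add a threshold gate corresponding to $1-5\epsilon/2$. We
get a monotone system of size $O(s^2)$ that accepts $X$ and rejects $H$,
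each with probability at least $3/4$.

Lemmas \ref{cyclic} and \ref{half} apply with $\delta=N^{-1/4}$ and
$\eta=N^{-12k}$. They show that every such system has size at least
$N^{k/4}/4=2^{\Omega(d)}$.
\end{proof}

In the two events just used, the constraints $(Aw)_i\le-2\epsilon$ for
$i\in Z$ have no solution $w\in\Delta_d$ when $Z=X$, and have one when
$Z=H$. So every monotone system that recognizes the infeasible subsets of
these $N$ constraints has size $2^{\Omega(d)}$. In particular this holds
for monotone circuits.

\section{Open problems}
For $n\times n$ positions, Theorem \ref{exact} is tight up to the constant
in the exponent, but it needs exact simulation. Theorem \ref{approx}
tolerates error, but gives only $2^{\Omega(n^{1/C})}$. Does simulating an
$n\times n$ position with error $1/n$ require size $2^{\Omega(n)}$? One may
also go up a level and allow Filar positions inside the gadget. Can a
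general position of Shapley's games, in which the exit depends on both
actions, then be simulated with error $\epsilon$ by a monotone gadget of
size polynomial in $n$ and $\log(1/\epsilon)$?

\end{document}
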